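# Modal-set rigidity under Gaussian noise, with a consequence for clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal-sets, the connected sets on which a density is constant and locally maximal, were introduced to model manifolds observed with noise. We ask which manifolds do produce modal-sets when small Gaussian noise is added to them. In ambient dimension at most three we give the complete list: uniformly weighted concentric circles, coaxial circles or concentric spheres, together with isolated points. In any ambient dimension, a closed curve other than a uniformly weighted helix breaks into finitely many point-modes. The equivalence with symmetry fails in $\mathbb R^{16}$. As a consequence for clustering, every uniformly weighted plane ring other than a circle splits into at least two modes.

## 1 Introduction

Density-based clustering groups data around the places where the density is locally largest. Jiang and Kpotufe [1] allow such a place to have any shape, call it a *modal-set*, and show that their procedure M-cores estimates modal-sets consistently.

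Their motivating example is a manifold $\Gamma$, possibly disconnected, observed with noise. Each component of $\Gamma$ is expected to give rise to a modal-set. They formalize this with a density proportional to $\exp(-\operatorname{dist}(x,\Gamma)^2/2\sigma^2)$. The density of a signal plus independent noise is a different object, namely a convolution. This leads to our question: **which manifolds produce modal-sets under additive Gaussian noise?**

Small noise always creates a ridge of high density along each component, but a modal-set needs that ridge to be level. We show that even under uniform sampling its height is proportional to
$$1+\tfrac14\sigma^2|A|^2+O(\sigma^4),$$
where $A$ is the second fundamental form. The highest modes therefore sit where the manifold bends most.

Our main contribution is to solve the constraints that a level ridge imposes. We do so for all closed manifolds in $\mathbb R^2$ and $\mathbb R^3$, connected or not (Theorem 1), and for closed curves in every $\mathbb R^d$ (Theorem 2). In these cases modal-sets come only from symmetry. In higher dimensions they can arise without it (Theorem 3). The estimation guarantees of [1] are unaffected, since our results concern the target being estimated.

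### Related Work

$\bullet$ Genovese et al. [2] show that the density ridge of a noisy manifold lies close to the manifold. Qiao and Yao [3] show that the log-density ridge is a normal graph, displaced by $\sigma^2/2$ times the mean curvature vector. Proposition 1 and the displacement formula in Proposition 2 are variants of these facts, and we do not claim them as new. That work locates the ridge, whereas we study its height.

$\bullet$ Wang [4] proved that a finitely supported signal plus Gaussian noise has finitely many critical points, and [5, 6] extended this to unequal covariances. Theorem 2 gives finiteness of the modes for signals on closed curves at small noise, and identifies all exceptions.

$\bullet$ The closest results concern *uniformly distributed measures*, whose Gaussian convolutions are constant on the support at every scale. Kirchheim and Preiss [7] show that compactly supported ones lie on a sphere. Laurain and Petrache [8] show that those with connected one-dimensional support are homogeneous. We borrow from this literature the strategy of reading constraints off a small-scale expansion [8, 9, 10]. Stationary isothermic surfaces [11] give a related rigidity problem.

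In those problems the density is constant on one fixed set at all scales. A modal-set is unknown, moves with $\sigma$, and reduces to a point when $\sigma$ is large. Large-scale arguments are thus unavailable, and the local invariants change. For instance, the invariant $2|A|^2-|\mathbf H|^2$ of Karp and Pinsky [10] is replaced by $|A|^2$. We do not know whether constant $|A|$ alone forces a closed embedded surface to be round (see [12] for rotational surfaces), so we also use the next invariant.

## 2 Overview of Results

### 2.1 Basic Setup and Definitions

**Assumption 1.** The set $\Gamma\subset\mathbb R^d$ is a finite disjoint union of compact connected $C^\infty$ submanifolds without boundary, called its *components*. Their dimensions may differ and may be zero. The probability measure $\mu$ on $\Gamma$ has a smooth positive density $\rho$ with respect to volume on each component.

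Let $f_\sigma$ be the density of $Y+\sigma W$, where $Y\sim\mu$ and $W\sim N(0,I_d)$ are independent.

**Definition 1** ([1]). A connected set $S$ is a **modal-set** of $f$ if $f$ is constant on $S$ and, for some $r>0$, strictly smaller at all other points within distance $r$ of $S$.

We ask only that a component be approximated by modal-sets along some sequence of noise levels.

**Definition 2.** A component $M$ **survives** if there are $\sigma_j\to0$ and modal-sets of $f_{\sigma_j}$ converging to $M$ in Hausdorff distance.

Write $A$ for the second fundamental form of $M$ and $\mathbf H=\operatorname{tr}A$ for its mean curvature vector. On a hypersurface we regard $A$ as a symmetric matrix with trace $H$. We call $M$ *uniform* if $\rho$ is constant on it.

### 2.2 The Height of the Ridge

Fix a component $M$ of dimension $m$. For $p\in M$ define the normal disc and the rescaled density
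$$D_p=\{p+\sigma v:\ v\perp T_pM,\ |v|\le\sqrt d+1\},\qquad F=(2\pi\sigma^2)^{(d-m)/2}f_\sigma .$$
For a single uniform component, $F$ is a multiple of the Gaussian area of Colding and Minicozzi [13]. The **height** at $p$ is $h_\sigma(p)=\max_{D_p}F$.

**Proposition 1 (Ridge).** The following hold for all small $\sigma$, uniformly in $p\in M$.

1. The restriction of $\log F$ to $D_p$ has negative definite Hessian and exactly one critical point $x_\sigma(p)=p+o(\sigma)$. The map $x_\sigma$ is a smooth embedding, whose image we call the **ridge** of $M$. Moreover $h_\sigma\to\rho$.
2. Every local maximum of $f_\sigma$ lies on the ridge of some component.
3. If $h_\sigma$ is constant, the ridge is a modal-set. If $M$ survives along $\sigma_j$, then $h_{\sigma_j}$ is constant on sets $E_j\subset M$ that converge to $M$.

**Proposition 2 (Height).** Let $M$ be uniform. The following expansions hold uniformly on $M$.

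(a) In any dimension and codimension,
$$x_\sigma(p)=p+\tfrac12\sigma^2\mathbf H+O(\sigma^4),\qquad \log(h_\sigma/\rho)=\tfrac14\sigma^2|A|^2+O(\sigma^4).$$

(b) If $M$ is a hypersurface,
$$\log\frac{h_\sigma}{\rho}=\frac{\sigma^2}4|A|^2+\sigma^4\Big(\frac{\Delta|A|^2}8-\frac{|\nabla A|^2}{12}+\frac{\operatorname{tr}A^4}8+\frac{|A|^4}{16}\Big)+O(\sigma^5).$$

(c) Let $M$ be a curve with unit-speed parametrization $\gamma$, and suppose that $|\gamma'|,\dots,|\gamma^{(k)}|$ are constant. Then, with $C_\sigma$ independent of $s$,
$$\log h_\sigma(\gamma(s))=C_\sigma+\frac{(-1)^{k+1}}{2(k+1)!}\,\sigma^{2k}\,|\gamma^{(k+1)}(s)|^2+o(\sigma^{2k}).$$

**Remark 1.** The sign in (c) alternates. On a space curve the highest modes go to the points of largest curvature $\kappa$. If $\kappa$ is constant, the first variable term is $-\sigma^4\kappa^2\tau^2/12$, and they go to the points where the torsion $\tau$ is smallest in absolute value.

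### 2.3 Classification Results

**Main theorems.** The first result answers the question completely in the plane and in space.

**Theorem 1.** Let $d\le3$. Any surviving component is a point, a uniform circle or a uniform sphere. All components survive if and only if all are uniform and $\Gamma$ is one of the following:

- a finite set;
- a union of concentric circles in $\mathbb R^2$, or of concentric spheres in $\mathbb R^3$, possibly with their center;
- a union of coaxial circles in $\mathbb R^3$, possibly with points on their axis.

In these cases every ridge is a modal-set for all small $\sigma$.

A **closed helix** is a closed curve of the form
$$\gamma(t)=c+\sum_i r_i\,(u_i\cos\omega_it+v_i\sin\omega_it),$$
where the vectors $u_1,v_1,u_2,v_2,\dots$ are orthonormal. For $d\le3$ it is a circle.

**Theorem 2.** Let $\Gamma$ be a single closed curve in $\mathbb R^d$. There is $\sigma_0>0$ such that the following holds for all $\sigma<\sigma_0$. If $\Gamma$ is a uniform closed helix, its ridge is the only modal-set of $f_\sigma$. Otherwise $f_\sigma$ has finitely many local maxima, so all its modal-sets are points.

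In both theorems the surviving manifolds are *homogeneous*, meaning that a group of rigid motions acts transitively on each component. This does not persist in general. Recall that a hypersurface of a sphere is *isoparametric* if its principal curvatures are constant.

**Theorem 3.** In any dimension, a surviving component is uniform and has constant $|A|$. If it is a hypersurface with positive definite $A$, it is a sphere.

On the other hand, if $\Gamma$ is a connected uniform isoparametric hypersurface of $S^{d-1}$, its ridge is a modal-set for all small $\sigma$. In particular, there are surviving manifolds in $\mathbb R^{16}$ that are not homogeneous.

## 3 Analysis Overview

Part 3 of Proposition 1 gives a principle that we use repeatedly.

> **(P)** Suppose $\log h_\sigma=C_\sigma+\sigma^kb+o(\sigma^k)$ uniformly on $M$, with $C_\sigma$ constant and $b$ continuous. If $M$ survives, then $b$ is constant.

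Taking $k=0$ shows that a surviving component is uniform. Proposition 2(a) then shows that $|A|$ is constant. The rest of the analysis has three steps.

- *Curves.* Proposition 2(c) makes every $|\gamma^{(k)}|$ constant, which forces a helix. We reach all orders at once by sliding the posterior distribution of the signal along the curve.
- *Surfaces.* In $\mathbb R^3$ we have $\operatorname{tr}A^4=|A|^4-2K^2$, where $K$ is the Gauss curvature. Proposition 2(b) therefore makes $|\nabla A|^2+3K^2$ constant.
- *Interaction.* Distinct components affect each other by exponentially small amounts, which no power of $\sigma$ detects. These terms force a common center or axis.

The corresponding lemmas are as follows.

**Lemma 1 (All or finitely many).** Let the component $M$ be a curve and let $\sigma$ be small. If its ridge contains infinitely many critical points of $f_\sigma$, then $h_\sigma$ is constant.

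**Lemma 2 (Roundness).** A closed connected surface in $\mathbb R^3$ on which $|A|^2$ and $|\nabla A|^2+3K^2$ are constant is a round sphere.

**Lemma 3 (Interaction).** Let $M$ be a uniform component, and let $G$ be a group of rigid motions acting transitively on $M$. Split the components into two families, with corresponding decomposition $F=F^0+F^1$. Suppose that the first family contains $M$ and carries a $G$-invariant measure, and that the second has nonempty union $\Gamma^1$. Then there are constants $h^0_\sigma$ such that, uniformly in $p\in M$,
$$h_\sigma(p)-h_\sigma^0=(1+O(\sigma^2))\,F^1\big(p+\tfrac12\sigma^2\mathbf H(p)\big).\tag{1}$$
If $M$ survives, then $\operatorname{dist}(\cdot,\Gamma^1)$ is constant on $M$.

*Proof idea of Theorem 1.* The first two steps leave only points, circles and spheres. When some component is a hypersurface, the constant distance in Lemma 3 forces a common center. For circles in space it is not enough, because a Villarceau circle on a torus has constant distance from the core circle. We exclude such configurations by showing that the prefactor in (1) has a complex branch point. The full proof is in Appendix E.

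## 4 Clustering Application

Mode-based clustering creates one cluster for each modal-set. Jiang and Kpotufe also define *$\epsilon_0$-modal sets*: connected components of $\{f\ge\lambda-\epsilon_0\}$ on which $\sup f=\lambda$. The next result shows that this relaxation is needed for noisy manifolds, and gives its size.

**Corollary 1.** Let $\Gamma$ be connected and uniform, and let $\sigma$ be small.

(a) If $\Gamma$ is a plane curve other than a circle, then $f_\sigma$ has at least two modal-sets, all of them points.

(b) The least $\epsilon_0$ for which an $\epsilon_0$-modal set contains the whole ridge satisfies
$$\frac{\epsilon_0}{\max f_\sigma}=\frac{\sigma^2}{4}\Big(\max_\Gamma|A|^2-\min_\Gamma|A|^2\Big)+O(\sigma^4).$$

*Proof.* (a) By the four-vertex theorem [14], there are points $s_1,\dots,s_4$ in cyclic order at which the signed curvature satisfies
$$\min\{\kappa(s_1),\kappa(s_3)\}>\max\{\kappa(s_2),\kappa(s_4)\}.$$
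Such points also exist for $\kappa^2$. This is immediate if $\kappa$ keeps one sign. Otherwise take $s_1,s_3$ with curvatures of opposite signs, and zeros $s_2,s_4$ between them.

By Proposition 2(a), $h_\sigma$ has a local maximum inside each of the two arcs joining $s_2$ and $s_4$. These give two local maxima of $f_\sigma$. By Theorem 2 there are only finitely many local maxima, so each is strict and is a modal-set.

(b) The ridge is connected and contains the global maximizers. Hence the ratio equals $1-\min h_\sigma/\max h_\sigma$, and Proposition 2(a) applies. ∎

**Conclusion**

Under small additive Gaussian noise, closed curves and manifolds in $\mathbb R^3$ produce modal-sets exactly when they are symmetric. On a general uniform manifold, a procedure must tolerate relative density fluctuations of order $\sigma^2$ to keep the manifold whole. We have not classified surviving manifolds of dimension at least two when $d\ge4$. In particular, we leave open whether a nonconvex hypersurface can survive there.

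## References

[1] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. arXiv:1606.04166, 2016.

[2] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. *Ann. Statist.* 42, 2014.

[3] W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.

[4] H. Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675, 2026.

[5] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[6] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[7] B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.

[8] P. Laurain and M. Petrache. Classification of uniformly distributed measures of dimension 1 in general codimension. *Asian J. Math.* 25, 2021.

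[9] O. Kowalski and D. Preiss. Besicovitch-type properties of measures and submanifolds. *J. reine angew. Math.* 379, 1987.

[10] L. Karp and M. Pinsky. Volume of a small extrinsic ball in a submanifold. *Bull. London Math. Soc.* 21, 1989.

[11] R. Magnanini and S. Sakaguchi. Matzoh ball soup: heat conductors with a stationary isothermic surface. *Ann. of Math.* 156, 2002.

[12] A. Barreto, F. Fontenele and L. Hartmann. Rotational surfaces with second fundamental form of constant length. arXiv preprint, 2018.

[13] T. Colding and W. Minicozzi. Generic mean curvature flow I; generic singularities. *Ann. of Math.* 175, 2012.

[14] D. DeTurck, H. Gluck, D. Pomerleano and D. S. Vick. The four vertex theorem and its converse. *Notices Amer. Math. Soc.* 54, 2007.

[15] H. F. Münzner. Isoparametrische Hyperflächen in Sphären. *Math. Ann.* 251, 1980.

[16] H. Ozeki and M. Takeuchi. On some types of isoparametric hypersurfaces in spheres I. *Tôhoku Math. J.* 27, 1975.

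[17] A. Lytchak and M. Radeschi. Algebraic nature of singular Riemannian foliations in spheres. *J. reine angew. Math.* 744, 2018.

## Appendix A. Supporting lemmas and propositions

Near $p$, write $M$ as the graph of a map $\varphi$ from a ball in $T_pM$ to the normal space, with $\varphi(0)=0$, $D\varphi(0)=0$ and $D^2\varphi(0)=A$. The radius and the derivative bounds can be chosen uniformly in $p$. Using a cutoff equal to one near $0$, extend $\varphi$ and the coordinate expression $\tilde\rho$ of $\rho$ to compactly supported smooth maps on $T_pM$. Put
$$\varphi_\sigma(z)=\varphi(\sigma z)/\sigma,\qquad J_\sigma=\det(I+D\varphi_\sigma^{\top}D\varphi_\sigma)^{1/2}.$$
The Jacobian $J_\sigma$ is bounded uniformly in $\sigma$.

Mass at a fixed positive distance from $p$ contributes an exponentially small amount to $F$ on $D_p$. Hence, with $Z\sim N(0,I_m)$ and $v$ normal and bounded,
$$F(p+\sigma v)=\mathbb E\Big[e^{-|v-\varphi_\sigma(Z)|^2/2}J_\sigma(Z)\tilde\rho(\sigma Z)\Big]+O(e^{-c/\sigma^2}).\tag{2}$$
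The error bound also holds for the first two derivatives in $v$.

*Proof of Proposition 1.* By dominated convergence in (2), $\log F(p+\sigma v)$ tends to $\log\rho(p)-|v|^2/2$ in $C^2$ on the disc, uniformly in $p$. Together with the implicit function theorem, this gives part 1.

At a local maximum $x$,
$$0\ge\frac{\Delta f_\sigma(x)}{f_\sigma(x)}=\frac{\mathbb E\big[\,|Y-x|^2\mid Y+\sigma W=x\,\big]-d\sigma^2}{\sigma^4}.$$
Thus $\operatorname{dist}(x,\Gamma)\le\sqrt d\,\sigma$. The point $x$ is then interior to a normal disc and critical on it, which proves part 2.

The discs $D_p$ partition a tube that contains the ridge in its interior. If $h_\sigma$ is constant, the ridge is exactly the set of maximizers in this tube, so it is a modal-set. Conversely, modal-sets converging to $M$ eventually lie on its ridge by part 2. Their projections to $M$ are the required sets $E_j$. ∎

*Proof of Lemma 1.* Let $E$ be the set of accumulation points of the critical points on the ridge. It is closed and nonempty. Take $x_0=x_\sigma(p)\in E$.

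The block of $\nabla^2F(x_0)$ normal to $T_pM$ is invertible by Proposition 1. Since $F$ is real analytic, the set $\{x:\nabla F(x)\in T_pM\}$ is a real-analytic arc near $x_0$. This arc contains all nearby critical points, so $\nabla F$ has a non-isolated zero on it and vanishes on it identically.

The arc therefore lies on the ridge, which is a simple closed curve, and is a neighborhood of $x_0$ there. Hence $E$ is open. The whole ridge is then critical, and $F$ is constant on it. ∎

## Appendix B. Height Results

*Proof of Proposition 2(a) and (b).* For random quantities, $O(\sigma^k)$ denotes a bound $C\sigma^k(1+|Z|)^C$. Thus $\varphi_\sigma(Z)=O(\sigma)$ and $\log J_\sigma(Z)=O(\sigma^2)$.

By (2), the maximizing $v$ equals, up to an exponentially small error, the mean of $\varphi_\sigma(Z)$ under the weight $e^{-|v-\varphi_\sigma|^2/2}J_\sigma$. So $v=O(\sigma)$. The weight is then $1+O(\sigma^2)$, and therefore
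$$v=\mathbb E\varphi_\sigma(Z)+O(\sigma^3)=\tfrac12\sigma\mathbf H+O(\sigma^3).$$
Here the cubic Taylor term of $\varphi$ has mean zero. This proves the formula for $x_\sigma$.

Since $v$ is critical, replacing it by $\mathbb E\varphi_\sigma(Z)$ changes $\log F$ by $O(\sigma^6)$. Set $\psi=\varphi_\sigma-\mathbb E\varphi_\sigma(Z)$ and $X=\log J_\sigma(Z)-|\psi(Z)|^2/2$. Then $X=O(\sigma^2)$ and $X$ is bounded above, so
$$\log(h_\sigma/\rho)=\mathbb EX+\tfrac12\operatorname{Var}X+O(\sigma^6).\tag{3}$$

*The quadratic part.* We have $X=\frac12(|D\psi|^2-|\psi|^2)+O(\sigma^4)$. For a centered polynomial $\psi$, the Hermite expansion gives
$$\mathbb E\big(|D\psi|^2-|\psi|^2\big)=\sum_{n\ge2}\frac{n-1}{n!}\,|\mathbb E D^n\psi|^2.$$
Replacing $\varphi$ by its Taylor polynomial of degree four changes the left side by $O(\sigma^5)$. For that polynomial, with $B_0=\Delta D^2\varphi(0)$,
$$\mathbb ED^2\psi=\sigma A+\tfrac12\sigma^3B_0,\qquad \mathbb ED^3\psi=\sigma^2D^3\varphi(0),\qquad \mathbb ED^4\psi=O(\sigma^3).$$
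Consequently
$$\tfrac12\mathbb E\big(|D\psi|^2-|\psi|^2\big)=\tfrac14\sigma^2|A|^2+\sigma^4\big(\tfrac14\langle A,B_0\rangle+\tfrac16|D^3\varphi(0)|^2\big)+O(\sigma^5).\tag{4}$$
With (3), this proves (a).

*The quartic part.* For a hypersurface, $\log J_\sigma=\frac12|D\psi|^2-\frac14|D\psi|^4+O(\sigma^6)$. Put $U=|AZ|^2$ and $a=\frac12(Z^\top AZ-H)$. The terms of (3) not counted in (4) sum to
$$\sigma^4\big(-\tfrac14\mathbb EU^2+\tfrac18\operatorname{Var}(U-a^2)\big)+O(\sigma^5).\tag{5}$$
For commuting symmetric matrices $Q_i$, the joint cumulant of $Z^\top Q_1Z,\dots,Z^\top Q_nZ$ is $2^{n-1}(n-1)!\operatorname{tr}(Q_1\cdots Q_n)$. This gives
$$\mathbb EU^2=|A|^4+2\operatorname{tr}A^4,\qquad \operatorname{Var}U=\operatorname{Cov}(U,a^2)=2\operatorname{tr}A^4,\qquad \operatorname{Var}(a^2)=3\operatorname{tr}A^4+\tfrac12|A|^4 .$$
The coefficient of $\sigma^4$ in (5) is therefore $-\frac3{16}|A|^4-\frac38\operatorname{tr}A^4$.

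*Intrinsic form.* The Christoffel symbols of the graph vanish at $0$, so $D^3\varphi(0)=\nabla A$. At the point with coordinate $u$, the squared norm of the second fundamental form is
$$|D^2\varphi(u)|^2-2|A^2u|^2-|A|^2|Au|^2+O(|u|^3),$$
where $A$ is evaluated at $p$. Taking the Laplacian at $0$ gives
$$\langle A,B_0\rangle=\tfrac12\Delta|A|^2-|\nabla A|^2+2\operatorname{tr}A^4+|A|^4.$$
Substituting this in (4) and adding (5) proves (b). ∎

*Proof of Proposition 2(c).* Other components change $\log h_\sigma$ by an exponentially small amount, so assume $\Gamma=M$. Write $e_l=|\gamma^{(l)}|^2$ and $G_{ij}=\langle\gamma^{(i)},\gamma^{(j)}\rangle$ for $i,j\ge1$.

*Chord lengths.* We have $G_{ij}'=G_{i+1,j}+G_{i,j+1}$. So if the entries with $i+j=n-1$ are constant, consecutive entries with $i+j=n$ are negatives of each other. For odd $n$ they then vanish by symmetry, and for $n=2l$ they equal $(-1)^{i-l}e_l$.

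By induction, the entries with $i+j\le2k+1$ are constant, and those with $i+j=2k+2$ equal $(-1)^{i-k-1}e_{k+1}$. Taylor's formula and the binomial theorem now give
$$|\gamma(t+u)-\gamma(t)|^2=Q(u)+\frac{2(-1)^k}{(2k+2)!}\,e_{k+1}(t)\,u^{2k+2}+O(|u|^{2k+3}),\tag{6}$$
where the polynomial $Q$ does not depend on $t$.

*Sliding the posterior.* Let $L$ be the length of $M$. Fix $s$ and put $x=x_\sigma(\gamma(s))$. Let $t,t'$ be independent on $[s-L/2,s+L/2)$, each with density proportional to $e^{-|x-\gamma(\cdot)|^2/2\sigma^2}$. We have $x=\gamma(s)+o(\sigma)$, and $|\gamma(t)-\gamma(s)|\ge c|t-s|$ because $M$ is embedded. Hence $(t-s)/\sigma$ tends to $N(0,1)$ with all moments, uniformly in $s$.

For a shift $\theta$, put $y_\theta=\mathbb E\gamma(t+\theta)=\gamma(s+\theta)+o(\sigma)$. Its nearest point on $M$ varies continuously with $\theta$. Given any $s'$, the intermediate value theorem thus provides $\theta=s'-s+o(1)$ with $y_\theta\in D_{\gamma(s')}$. Arclength is invariant under shifts, so
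$$\frac{h_\sigma(\gamma(s'))}{h_\sigma(\gamma(s))}\ge\frac{F(y_\theta)}{F(x)}=\mathbb E\exp\frac{|x-\gamma(t)|^2-|y_\theta-\gamma(t+\theta)|^2}{2\sigma^2}.$$
Apply Jensen's inequality, as in the Gibbs variational principle, and bound $\mathbb E|x-\gamma(t)|^2$ below by the total variance of $\gamma(t)$. This gives
$$\log\frac{h_\sigma(\gamma(s'))}{h_\sigma(\gamma(s))}\ge\frac1{4\sigma^2}\,\mathbb E\Big[|\gamma(t')-\gamma(t)|^2-|\gamma(t'+\theta)-\gamma(t+\theta)|^2\Big].$$
Insert (6), in which $Q$ cancels. The moment of order $2k+2$ of $N(0,2)$ is $(2k+2)!/(k+1)!$, so the right side equals
$$\frac{(-1)^{k+1}}{2(k+1)!}\,\sigma^{2k}\big(e_{k+1}(s')-e_{k+1}(s)\big)+o(\sigma^{2k}).$$
Exchanging $s$ and $s'$ gives the matching upper bound. ∎

## Appendix C. Theorem 2

We first show that a closed unit-speed curve with all $e_l$ constant is a helix. By Appendix B, all $G_{ij}$ are constant. A linear dependence among $\gamma'(0),\dots,\gamma^{(d+1)}(0)$ therefore holds at every $t$, since the squared norm of the linear combination is constant. So $\gamma'$ is a periodic solution of a linear equation with constant coefficients. It is thus a finite sum $\sum_\omega c_\omega e^{i\omega t}$, with $c_{-\omega}=\overline{c_\omega}$ and $c_0=0$.

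The function $\langle\gamma'(t+u),\gamma'(t)\rangle=\sum_nG_{n+1,1}u^n/n!$ does not depend on $t$. Hence the bilinear products $c_\omega\cdot c_{\omega'}$ vanish unless $\omega+\omega'=0$. This says that the real and imaginary parts of the $c_\omega$ with $\omega>0$ are mutually orthogonal, and have equal lengths for each $\omega$. So $\gamma$ is a closed helix.

*Proof of Theorem 2.* A uniform closed helix is an orbit of a group of rigid motions preserving $\mu$. Then $h_\sigma$ is constant, and Proposition 1 shows that the ridge is the only modal-set.

For any other curve, either $\rho$ is not constant, or it is constant and there is a first nonconstant $e_{k+1}$. By Proposition 1 or Proposition 2(c), $h_\sigma$ is nonconstant for all small $\sigma$. Lemma 1 and part 2 of Proposition 1 finish the proof. ∎

## Appendix D. Roundness Results

*Proof of Lemma 2.* A closed surface has a point with $K>0$, so we may rescale to make $|A|^2=1$. Write $|\nabla A|^2+3K^2=c$. The principal curvatures satisfy
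$$H^2=1+2K,\qquad(\kappa_1-\kappa_2)^2=1-2K.$$
Thus $|K|\le\frac12$, and the umbilics are the points where $K=\frac12$.

The tensor $A_{ijk}=\nabla_kA_{ij}$ is symmetric by the Codazzi equations. In a principal frame at a point,
$$\kappa_1A_{11i}+\kappa_2A_{22i}=0,\qquad A_{11i}+A_{22i}=H_i.$$
Away from umbilics this gives $A_{11i}=-\kappa_2H_i/(\kappa_1-\kappa_2)$ and $A_{22i}=\kappa_1H_i/(\kappa_1-\kappa_2)$. Substitute these in $|\nabla A|^2=A_{111}^2+3A_{112}^2+3A_{221}^2+A_{222}^2$. With $B=I+2A^2$, we obtain
$$\langle B\nabla H,\nabla H\rangle=(1-2K)(c-3K^2).\tag{7}$$
We also use Simons' identity,
$$\tfrac12\Delta|A|^2=|\nabla A|^2+\langle A,\nabla^2H\rangle+H\operatorname{tr}A^3-|A|^4,$$
which here reads
$$\langle A,\nabla^2H\rangle=-|\nabla A|^2-K(1-2K).\tag{8}$$

*Step 1: there is an umbilic.* Suppose there is none. A principal direction is then a line field without singularities, so the Euler characteristic $\chi$ is zero. By Gauss–Bonnet, $K$ takes both signs.

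At a maximum of $K$ we have $H\ne0$, so $\nabla H=0$, and (7) gives $c=3(\max K)^2<\frac34$. Since $3K^2\le c$, it follows that $K>-\frac12$ everywhere. So $H$ never vanishes, and we orient the surface to make $H>0$.

Now consider a minimum of $K$. There $K<0$ and $\nabla H=0$, so $c=3K^2$ and $\nabla A=0$. Put $N=\nabla^2H$ at this point. Taking the Hessian of (7) gives
$$NBN=\beta N,\qquad \beta=-3KH(1-2K)>0.$$
Thus $\beta^{-1}B^{1/2}NB^{1/2}$ is an orthogonal projection, and $0\preceq N\preceq\beta B^{-1}$. Order the curvatures as $\kappa_1>0>\kappa_2$. By (8),
$$\frac{\beta}{3H}=\langle A,N\rangle\le\kappa_1N_{11}\le\frac{\beta\kappa_1}{1+2\kappa_1^2}.$$
Since $H\kappa_1=\kappa_1^2+K$, this says that $1\le\kappa_1^2+3K$. That is impossible, because $\kappa_1^2\le1$ and $K<0$.

So an umbilic exists, and evaluating $c$ there gives $c\ge\frac34$.

*Step 2: $c=\frac34$.* Suppose $c>\frac34$. Then $\nabla A$ never vanishes, and (7) shows that $\nabla H\ne0$ away from umbilics.

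At an umbilic, $H^2$ takes its largest possible value $2$, so $\nabla H=0$. There $\nabla A$ is a nonzero symmetric trace-free tensor. In suitably rotated normal coordinates, the trace-free part of $A$ is therefore
$$A^\circ=\alpha\begin{pmatrix}u_1&-u_2\\-u_2&-u_1\end{pmatrix}+O(|u|^2),\qquad\alpha\ne0.$$
Each umbilic is thus isolated, and the principal line fields have index $-\frac12$ there. Moreover
$$2-H^2=2|A^\circ|^2=4\alpha^2|u|^2+O(|u|^3),$$
so the umbilic is a nondegenerate extremum of $H$, where $\nabla H$ has index $1$.

Let $n\ge1$ be the number of umbilics. The Poincaré–Hopf theorem gives $\chi=-n/2$ for the line field and $\chi=n$ for $\nabla H$, a contradiction.

*Step 3: conclusion.* With $c=\frac34$,
$$|\nabla A^\circ|^2\le|\nabla A|^2=\tfrac34(1+2K)(1-2K)\le3|A^\circ|^2.$$
Gronwall's inequality along paths starting at an umbilic gives $A^\circ\equiv0$. A closed totally umbilic surface is a round sphere. ∎

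## Appendix E. Theorem 1

*Proof of Lemma 3.* Apply Propositions 1 and 2 to the first family of components, whose total mass plays no role. Its ridge $x^0_\sigma$ has constant height $h^0_\sigma$, by invariance under $G$. Comparing the two maximizers on $D_p$ gives
$$F^1(x^0_\sigma(p))\le h_\sigma(p)-h^0_\sigma\le F^1(x_\sigma(p)).$$
Both points equal $p+\frac12\sigma^2\mathbf H+O(\sigma^4)$, and $|\nabla\log F^1|\le C/\sigma^2$ on bounded sets. This proves (1).

Balls of any fixed radius centered on $\Gamma^1$ have mass bounded below. Hence $-2\sigma^2\log F^1\to\operatorname{dist}(\cdot,\Gamma^1)^2$ uniformly on bounded sets. If $M$ survives, the left side of (1) is constant on the sets $E_j$, so this limit is constant on $M$. ∎

*Proof of Theorem 1.* A surviving component is uniform. If it is a curve, then (P) and Proposition 2(c) make all $e_l$ constant, so it is a circle by Appendix C. If it is a surface, then (P), Proposition 2(b) and Lemma 2 show that it is a sphere.

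In each listed configuration, a group of rigid motions preserves $\mu$ and is transitive on every component. The heights are then constant, and Proposition 1 gives sufficiency.

For necessity, suppose that all components survive and that $\Gamma$ is not finite. Let $M$ be a component of largest dimension. Let $G$ be the group of rotations about its center if $M$ is a hypersurface, and about its axis otherwise. Let $\Gamma^1$ be the union of the components that are not $G$-invariant. We must show that $\Gamma^1$ is empty. If it is not, Lemma 3 gives $\operatorname{dist}(\cdot,\Gamma^1)\equiv\delta>0$ on $M$.

*Case 1: $M$ is a hypersurface.* Let it have center $0$ and radius $r$. If $y\in\Gamma^1$ is nearest to $p\in M$, then $p$ is also a point of $M$ nearest to $y$. Hence $y=(1\pm\delta/r)p$.

For each sign and each component $M'\subset\Gamma^1$, consider the closed set $\{p\in M:(1\pm\delta/r)p\in M'\}$. These finitely many sets cover $M$, so one of them has nonempty interior. If the corresponding factor $1\pm\delta/r$ is nonzero, then $M'$ contains an open piece of a circle or sphere concentric with $M$, and so equals it. If the factor is zero, then $T_0M'$ is orthogonal to all $p$ in an open subset of $M$, so $M'=\{0\}$. Either way $M'$ is $G$-invariant, a contradiction.

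*Case 2: $M$ is a circle in $\mathbb R^3$.* All components are now circles or points. Parametrize $M$ by angle as $\gamma(t)$.

For a circle $M_i\subset\Gamma^1$, let $c_i$, $r_i$ and $\rho_i$ be its center, radius and density. Let $P_i$ be the orthogonal projection onto the directions of its plane, and let $q_i(x)=|P_i(x-c_i)|$ be the distance to its axis. Then
$$\operatorname{dist}(x,M_i)^2=|x-c_i|^2+r_i^2-2r_iq_i(x).$$
Define
$$\ell_i(t)=\frac{|\gamma(t)-c_i|^2+r_i^2-\delta^2}{2r_i},$$
a trigonometric polynomial of degree at most one. We have $\ell_i(t)\ge q_i(\gamma(t))\ge0$, with the first inequality an equality exactly when $\operatorname{dist}(\gamma(t),M_i)=\delta$. Since $\ell_i^2-q_i(\gamma)^2$ is a trigonometric polynomial, equality holds either always or at finitely many angles.

Let $I$ index the circles for which it always holds. An isolated point of $\Gamma^1$ lies off the axis of $M$, so it is at distance $\delta$ from only finitely many points of $M$. Therefore $I\ne\emptyset$.

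For $i\in I$, the function $\ell_i$ is not constant. Otherwise $M$ would have constant distance from both the center and the axis of $M_i$, and the two circles would be coaxial.

By Laplace's method, $M_i$ contributes
$$(1+o(1))\,\rho_i\sqrt{r_i/q_i(x)}\;e^{-\operatorname{dist}(x,M_i)^2/2\sigma^2}$$
to $F^1(x)$, locally uniformly away from its axis. For $i\in I$ and $\ell_i(t)>0$, the point of $M_i$ nearest to $\gamma(t)$ is
$$y_i(t)=c_i+r_iP_i(\gamma(t)-c_i)/\ell_i(t),$$
and the squared distance to $M_i$ has gradient $2(\gamma-y_i)$ at $\gamma(t)$. So for all but finitely many angles,
$$e^{\delta^2/2\sigma^2}F^1\big(\gamma+\tfrac12\sigma^2\mathbf H\big)\longrightarrow\Lambda(t):=\sum_{i\in I}\frac{\rho_i\sqrt{r_i}}{\sqrt{\ell_i(t)}}\exp\Big(\tfrac12\big\langle\mathbf H(t),\,y_i(t)-\gamma(t)\big\rangle\Big).$$
Since $M$ survives, Lemma 1 shows that $h_{\sigma_j}$ is constant on all of $M$ for large $j$. By (1), $\Lambda$ is constant.

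For real $t$, the terms of $\Lambda$ are positive and their exponents are bounded, because $|y_i-\gamma|=\delta$. Hence no $\ell_i$ with $i\in I$ has a real zero. So $\ell_i(t)=a_i+b_i\cos(t-t_i)$ with $a_i>b_i>0$, and its complex zeros are simple.

The functions $\gamma$ and $\mathbf H$ are entire in $t$, and the $y_i$ are meromorphic. The exponential factors are therefore single-valued and holomorphic away from the zeros of the $\ell_i$. Continue $\Lambda$ analytically along a loop, based at a real point, that winds once around one such zero and around no other. The terms whose $\ell_i$ vanishes at that zero change sign, and the others are unchanged.

Since $\Lambda$ is constant, the terms that changed sign must sum to zero at the base point. They are all positive there, a contradiction. ∎

## Appendix F. Theorem 3

*Necessity.* Section 3 showed that $\rho$ and $|A|$ are constant. For a hypersurface with $A\succ0$, the rest is a classical argument. At a minimum of $H$, Simons' identity gives
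$$0\ge H\operatorname{tr}A^3-|A|^4=\sum_{i<j}\kappa_i\kappa_j(\kappa_i-\kappa_j)^2.$$
That point is umbilic, so $\min H=\sqrt m\,|A|$. By Cauchy–Schwarz, $H\le\sqrt m\,|A|$ everywhere, with equality only at umbilics. So the hypersurface is totally umbilic and is a sphere.

*Isoparametric hypersurfaces.* We use two published facts.

- By Münzner [15], a closed connected isoparametric hypersurface is a level set $\Theta^{-1}(a)$, with $|a|<1$, of a smooth function $\Theta:S^{d-1}\to[-1,1]$. This function satisfies $|\nabla\Theta|^2=g^2(1-\Theta^2)$ and $\Delta\Theta=b-g(g+d-2)\Theta$ on the sphere, for constants $g>0$ and $b$.
- By Ozeki and Takeuchi [16], $S^{15}$ contains such hypersurfaces that are not homogeneous.

The next step is an instance of the known compatibility between leafwise averaging and the Laplacian [17]. By Münzner's equations, the Laplacian preserves the space of polynomials in $\Theta$ of degree at most $k$, for every $k$. Each such space is thus spanned by spherical harmonics. By the Funk–Hecke formula, for every polynomial $\eta$ the function
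$$x\longmapsto\int_{S^{d-1}}e^{-|x-y|^2/2\sigma^2}\,\eta(\Theta(y))\,dy$$
depends only on $|x|$ and $\Theta(x/|x|)$. Uniform approximation extends this to continuous $\eta$.

Now let $\eta$ concentrate at $a$. Since $|\nabla\Theta|$ is constant on $\Gamma$, the coarea formula shows that the limiting measure is uniform on $\Gamma$. Hence $f_\sigma(x)$ depends only on $|x|$ and $\Theta(x/|x|)$.

The normal space of $\Gamma$ in $\mathbb R^d$ at $p$ is spanned by $p$ and $\nu=\nabla\Theta/|\nabla\Theta|$. The function $g^{-1}\arccos\Theta$ has unit gradient near $\Gamma$, so its gradient lines are great circles. Thus for small $t$,
$$\Theta(p\cos t+\nu\sin t)=\cos(\arccos a-gt).$$
It follows that $f_\sigma$, written in the frame $(p,\nu)$, is the same function on every disc $D_p$. The height is constant, and Proposition 1 shows that the ridge is a modal-set. ∎
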